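# On the growth of the terms of a Greedy Rank-One Update Algorithm for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Greedy Rank-One Update Algorithm expands the solution of an invertible real linear system $Au=f$ into a series of rank-one tensors $y_j$ of order $d$. We ask how far this series can be from being ordered by size when every rank-one problem is solved exactly. We prove that $\|Ay_{j+n}\|\le K_n\|Ay_j\|$ for an explicit number $K_n$ between $1.99\,n^{1/4}$ and $2n^{1/4}$. For every $n$ and every $d\ge2$, this is the best constant valid for all invertible matrices of all sizes. For $d\ge3$, growth by a small positive power of $n$ occurs even for the identity matrix, with tensors of side $n+1$. Thus repeated subtraction of best rank-one approximations can increase the spectral norm by an arbitrarily large factor. The same growth occurs for the Finite Element discretization of the Poisson equation in dimension $d\ge3$, on sufficiently fine uniform meshes and with a smooth source term depending on $n$.

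## 1 Introduction

In [1], Ammar, Chinesta and Falcó proved that the Greedy Rank-One Update Algorithm converges for every invertible linear system. They showed that the residual norms decrease strictly, and expressed the rate through a sequence of angles $\theta_j\in(0,\pi/2)$. These angles oscillate in their experiments. Their implementation stops, among other tests, as soon as one step reduces the residual norm by less than a given tolerance.

The model for this method is the Singular Value Decomposition, which it reproduces when $d=2$ and $A=I$. In that case the terms decrease as well as the residuals, so a small step guarantees that all later steps are small. Our aim is to determine how much of this property can be added to the theorem of [1].

A term can be followed, $n$ steps later, by a term about $2n^{1/4}$ times larger. Theorem 1 gives the exact worst-case factor for every $n$. One might attribute this growth to the matrix, but Theorem 2 shows that for $d\ge3$ polynomial growth already occurs when $A=I$. Theorem 3 transfers that example to the Poisson problem considered in [1].

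The algorithm is an instance of Matching Pursuit [9], or the Pure Greedy Algorithm; see [7] for this connection in the case of the Poisson equation. The quantitative theory has mostly concerned the residuals. DeVore and Temlyakov [3] proved the rate $n^{-1/6}$ on the convex hull of the dictionary, and Sil'nichenko [12] improved the exponent to approximately $0.182$. Klusowski and Siegel [6] proved that this exponent is optimal, building on the construction of Livshitz and Temlyakov [8]. The terms in the example of [6] decrease. Irregular dynamics of Matching Pursuit were studied in [2]. For tensors, subtracting a best rank-one approximation can increase the rank [13], and decompositions by successive critical rank-one approximations can depend on the order of the terms [10]. We know of no earlier determination of the worst-case growth of the terms, and of no earlier example of unbounded growth of the spectral norm.

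Several tools have earlier sources. Testing the residual against the convex hull of the dictionary is standard [3]. Describing an exact worst case by a Gram matrix is in the spirit of [4], and Lemma 2 is a finite inequality of Hardy type [5]. Prescribing a run and then checking that it is greedy is the strategy of [8, 6].

Section 2 contains the sharp bound. Section 3 treats the identity matrix. Section 4 gives consequences for the angles, the stopping rule and the Poisson equation. We end with the questions that remain open.

## 2 Definitions and Statement of Main Result

All spaces are real, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal S_1\subset\mathbb R^{N_1\cdots N_d}$ be the set of tensors $x_1\otimes\cdots\otimes x_d$ with $x_i\in\mathbb R^{N_i}$. Given an invertible matrix $A$ and a vector $f$, the algorithm sets $r_0=f$ and
$$
y_j\in\operatorname*{argmin}_{y\in\mathcal S_1}\|r_{j-1}-Ay\|,\qquad r_j=r_{j-1}-Ay_j. \tag{1}
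$$
A *run* is any sequence of such choices. The size of its $j$-th term is $c_j=\|Ay_j\|$.

The set $\mathcal D=\{Ay:y\in\mathcal S_1,\ \|Ay\|=1\}$ is compact and symmetric. Minimizing first over the length of $y$ shows that (1) is equivalent to choosing $w_j\in\mathcal D$ with
$$
c_j=\langle r_{j-1},w_j\rangle=\max_{w\in\mathcal D}\langle r_{j-1},w\rangle,\qquad r_j=r_{j-1}-c_jw_j. \tag{2}
$$
In particular, $\|r_j\|^2=\|r_{j-1}\|^2-c_j^2$.

With the convention $0^0=1$, define
$$
m_k=\max_{0\le s\le1}(1+s)^k(1-s)^{k-1}=\frac{(2k)^k(2k-2)^{k-1}}{(2k-1)^{2k-1}},\qquad K_n=\prod_{k=1}^n m_k.
$$
The maximum is attained at $s_k=1/(2k-1)$. For example, $K_1=2$ and $K_2=64/27$.

**Theorem 1** *Let $n\ge1$ and $d\ge2$. Then $1.99\,n^{1/4}<K_n\le2n^{1/4}$, and the following statements hold.*

*(a) For every invertible $A$, every $f$ and every run,*
$$
c_{j+n}\le K_n\,c_j\qquad\text{for all }j\ge1. \tag{3}
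$$

*(b) Let $\kappa>1$, $t=(\kappa^2-1)/(\kappa^2+1)$ and $N_1=\cdots=N_d=n+1$. There are a symmetric positive definite matrix $A$ with condition number at most $\kappa$ and a vector $f$ for which $y_1,\dots,y_{n+1}$ are uniquely determined and*
$$
0<c_1<c_2<\cdots<c_{n+1},\qquad c_{n+1}>K_n^{\,t}\,c_1.
$$

Letting $\kappa\to\infty$ shows that $K_n$ cannot be replaced in (3) by any smaller number. The proof of (a) uses only (2). Hence $K_n$ is also the best constant for the Pure Greedy Algorithm with an arbitrary dictionary in a real Hilbert space.

The proof rests on three lemmas. For the first one, put
$$
\Psi_k(r)=\sup_{v\in\operatorname{conv}\mathcal D}\langle r,v\rangle\,(1-\|v\|^2)^k,\qquad k\ge0.
$$
By (2), $0\le\Psi_k(r_{j-1})\le\Psi_0(r_{j-1})=c_j$.

**Lemma 1** *For all $j,k\ge1$, we have $\Psi_{k-1}(r_j)\le m_k\Psi_k(r_{j-1})$.*

*Proof* Write $c=c_j$ and $w=w_j$. Take $v\in\operatorname{conv}\mathcal D$ with $b=\langle r_j,v\rangle>0$, and set
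$$
p=1-\|v\|^2,\qquad g=1-\langle w,v\rangle.
$$
We must show that $bp^{k-1}\le m_k\Psi_k(r_{j-1})$. By (2),
$$
b+c(1-g)=\langle r_{j-1},v\rangle\le c,
$$
so $g>0$ and $c\ge b/g$. Note also that $\|v-w\|^2=2g-p$. For $0\le u\le\min\{1,1/g\}$, the vector $v'=(1-u)w+uv$ belongs to $\operatorname{conv}\mathcal D$ and satisfies
$$
\langle r_{j-1},v'\rangle=ub+c(1-ug)\ge \frac bg,\qquad 1-\|v'\|^2=2ug-u^2(2g-p). \tag{4}
$$

If $g<p$, then $g<1$ and we may take $u=1$. This gives $\Psi_k(r_{j-1})\ge bp^k/g\ge bp^{k-1}$, which suffices because $m_k\ge1$.

If $g\ge p$, write $p=g(1-s)$ with $0\le s\le1$. The Cauchy–Schwarz inequality gives
$$
g^2=\langle w,w-v\rangle^2\le 2g-p=g(1+s).
$$
Therefore $u=1/(1+s)$ is allowed in (4), and it gives $1-\|v'\|^2=g/(1+s)$. Consequently,
$$
m_k\Psi_k(r_{j-1})\ge \frac{m_k\,b\,g^{k-1}}{(1+s)^k}\ge b\,g^{k-1}(1-s)^{k-1}=bp^{k-1}.\qquad\square
$$

The next lemma provides the extremal configuration. Fix $n$ and define
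$$
p_k=\prod_{i=k+1}^n(1-s_i^2)\quad(0\le k\le n),\qquad h_k=p_k(1+s_k)-1\quad(1\le k\le n).
$$
Then $p_0=0$ and $p_n=1$. Let $H$ be the symmetric matrix indexed by $0,\dots,n$ with zero diagonal and $H_{ik}=h_{\max\{i,k\}}$ for $i\ne k$.

**Lemma 2** *We have $0<h_k\le s_k$ and $\prod_{k=1}^n(1+h_k)=K_n$. All eigenvalues of $H$ lie in $[-1,1]$.*

*Proof* Since $s_i^2<1/(4i(i-1))$ for $i\ge2$, we have $1-1/(4k)\le p_k\le1$ for $k\ge1$. Thus $(4k-1)/(4k-2)\le1+h_k\le1+s_k$. Moreover,
$$
\prod_{k=1}^n(1+h_k)=\prod_{k=1}^n(1+s_k)(1-s_k^2)^{k-1}=K_n.
$$

For $\xi\in\mathbb R^{n+1}$, let $\sigma_k=\xi_0+\cdots+\xi_k$. Using $p_{k-1}=p_k(1-s_k^2)$, we obtain
$$
\begin{aligned}
\xi^T(I-H)\xi&=\sigma_n^2-2\sum_{k=1}^n(1+h_k)\xi_k\sigma_{k-1}\\
&=\sum_{k=1}^n\Big(p_k\sigma_k^2-p_{k-1}\sigma_{k-1}^2-2p_k(1+s_k)\xi_k\sigma_{k-1}\Big)\\
&=\sum_{k=1}^n p_k(\xi_k-s_k\sigma_{k-1})^2\ \ge\ 0.
\end{aligned}
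$$
The entries of $H$ are nonnegative. Applying this inequality to the vector $|\xi|$ of absolute values gives $|\xi^TH\xi|\le|\xi|^TH|\xi|\le\|\xi\|^2$. $\square$

**Lemma 3** *For every $n\ge1$, we have $1.99\,n^{1/4}<K_n\le2n^{1/4}$.*

*Proof* Let $k\ge2$ and $s=s_k$, so that $k=(1+s)/(2s)$. Expanding the logarithms gives
$$
\log m_k=\sum_{i\ge1}\frac{s^{2i-1}}{2i(2i-1)},\qquad \frac14\log\frac k{k-1}=\sum_{i\ge1}\frac{s^{2i-1}}{2(2i-1)}.
$$
It follows that
$$
0\le\frac14\log\frac k{k-1}-\log m_k\le\frac{s^3}{12(1-s^2)}=\frac1{12(2k-2)(2k-1)(2k)}.
$$
The sum of the right-hand side over $k\ge2$ is $(3/4-\log2)/12<0.005$. Since $m_1=2$ and $2e^{-0.005}>1.99$, the lemma follows. $\square$

### Proof of Theorem 1

The size of $K_n$ is given by Lemma 3. Applying Lemma 1 successively $n$ times proves (a):
$$
c_{j+n}=\Psi_0(r_{j+n-1})\le K_n\Psi_n(r_{j-1})\le K_nc_j.
$$

For (b), let $G=I-tH$. By Lemma 2, its eigenvalues lie in $[1-t,1+t]$. Let $P$ be the isometry defined by $Pe_i=e_i^{\otimes d}$ for $0\le i\le n$, and put
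$$
A=PG^{1/2}P^T+\sqrt{1+t}\,(I-PP^T).
$$
This matrix is symmetric positive definite, with condition number at most $\sqrt{(1+t)/(1-t)}=\kappa$.

We first describe one step. Let $y\in\mathcal S_1$ have norm one and set $z=P^Ty$. The vector $z$ is the entrywise product of $d\ge2$ unit vectors, so $\|z\|_1\le1$. The entries of $I+H$ lie in $[0,1]$, and hence
$$
\|Ay\|^2=1+t-t\,z^T(I+H)z\ge1,
$$
with equality when $y=e_k^{\otimes d}$.

Suppose that the current residual satisfies $Ar=P\gamma$, where $\gamma_k>|\gamma_i|$ for all $i\ne k$. Then
$$
\frac{|\langle r,Ay\rangle|}{\|Ay\|}\le|\langle\gamma,z\rangle|\le\gamma_k,
$$
and the left-hand side equals $\gamma_k$ exactly when $y=\pm e_k^{\otimes d}$. The next term is therefore uniquely determined. It equals $\gamma_ke_k^{\otimes d}$ and has size $\gamma_k$. The new residual corresponds to $\gamma-\gamma_kGe_k$. Thus coordinate $k$ becomes zero, and every other coordinate $i$ increases by $tH_{ik}\gamma_k$.

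Now take $f=A^{-1}P\gamma$ with $\gamma_i=1-(n-i)\eta$, where $0<\eta<1/n$. Define
$$
a_n=1,\qquad a_{k-1}=(1+th_k)a_k-\eta.
$$
Since $h_k>0$ and $1+th_k>(1+h_k)^t$, we can choose $\eta$ so small that $a_n<\cdots<a_0$ and $a_0>K_n^t$.

We claim that the coordinates are selected in the order $n,n-1,\dots,0$, and that just before the selection of coordinate $k$,
$$
\gamma_i=a_k-(k-i)\eta\quad(i\le k),\qquad \gamma_i=th_i\sum_{k<l<i}a_l\quad(i>k). \tag{5}
$$
This holds for $k=n$. If (5) holds, then $0<\gamma_i<a_k$ for $i<k$, and $0\le\gamma_i\le(i-1)s_ia_k<a_k$ for $i>k$. Hence coordinate $k$ is selected, and the update gives (5) with $k-1$ in place of $k$. We conclude that $c_j=a_{n+1-j}$ for $1\le j\le n+1$, which proves (b). $\square$

## 3 A Backward Construction for the Identity Matrix

We identify a tensor $T$ with the multilinear form $T(b^1,\dots,b^d)=\langle T,b^1\otimes\cdots\otimes b^d\rangle$. Its spectral norm $\|T\|_\sigma$ is the maximum of $|T(b^1,\dots,b^d)|$ over unit vectors. When $A=I$, the term $y_j$ is a best rank-one approximation of $r_{j-1}$, and $c_j=\|r_{j-1}\|_\sigma$. For $d=2$ these numbers never increase. For higher orders we have the following result.

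**Theorem 2** *There is an absolute constant $\delta>0$ with the following property. For every $d\ge3$ and $n\ge1$, there is a nonzero $f\in(\mathbb R^{n+1})^{\otimes d}$ such that, for $A=I$, the terms $y_1,\dots,y_{n+1}$ are uniquely determined and*
$$
\|r_n\|_\sigma>\tfrac12\,n^\delta\,\|f\|_\sigma.
$$

We shall place a long chain of nearly orthogonal terms in front of the run of a given tensor $R$. Removing one term of the chain slightly enlarges the next, so the chain proceeds above the initial spectral norm. Each term also carries a small piece of $-R$. In this way $R$ is absent at the start and is assembled in the residual as the chain is removed.

To repeat this operation at a fixed relative cost, we need control of a representation of $R$. Let $U$ be a Euclidean space. We call
$$
R=\sum_{i=1}^L a_i^1\otimes a_i^2\otimes a_i^3\in U^{\otimes3}
$$
a *controlled representation of length $L$* if all factors have norm at most $2$ and, for all unit vectors $b^1,b^2,b^3$ and all $\nu\ne\nu'$,
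$$
\sum_i\langle a_i^\nu,b^\nu\rangle^2\langle a_i^{\nu'},b^{\nu'}\rangle^2\le8,\qquad \sum_i\prod_{\nu=1}^3|\langle a_i^\nu,b^\nu\rangle|\le8. \tag{6}
$$

**Lemma 4** *There are absolute constants $g\in(1,1.1)$ and $M\in\mathbb N$ with the following property. Suppose that $\|R\|_\sigma=1$ and that $R\in U^{\otimes3}$ has a controlled representation of length $L$. Put $J=ML$ and $W=\mathbb R^J$. Then there are tensors $T_0,\dots,T_J,E\in(U\oplus W)^{\otimes3}$ such that:*

*(i) For $1\le j\le J$, the unique best rank-one approximation of $T_{j-1}$ is $T_{j-1}-T_j$. Moreover, $0<\|T_0\|_\sigma\le1/g$, and $\|T_j\|_\sigma\ge1$ for $1\le j<J$.*

*(ii) We have $T_J=R-E$. If $R'\in U^{\otimes3}$ and $\|R'\|_\sigma\ge1$, then $R'-E$ has the same spectral norm and the same best rank-one approximations as $R'$.*

*(iii) The tensor $T_0/\|T_0\|_\sigma$ has a controlled representation of length $10J$.*

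*Proof* Let $\tau>0$ be a sufficiently small absolute constant, and put
$$
M=\lceil\tau^{-24}\rceil,\qquad \varepsilon=M^{-1/3}\le\tau^8.
$$
The constants implicit in $O(\cdot)$ are absolute. In particular, they do not depend on $\tau$, $L$ or $\dim U$. Errors in tensors are measured in the spectral norm, and errors in vectors in the Euclidean norm. We write $b_U$ and $b_W$ for the components of $b\in U\oplus W$.

*Step 1: the chain.* Set $\lambda_1=1-\tau^3/3$ and $\lambda_j=1+\tau^3/3$ for $j\ge2$. Let $\Gamma$ be the symmetric tridiagonal $J\times J$ matrix with $\Gamma_{jj}=\lambda_j^{2/3}$ and $\Gamma_{j,j+1}=-\tau$. Define vectors of $W$ by
$$
x_j=\Gamma^{1/2}e_j,\qquad x_j^*=\Gamma^{-1/2}e_j.
$$
Then $\langle x_i,x_j\rangle=\Gamma_{ij}$, and the two families are biorthogonal. Since $\Gamma^{\pm1/2}=I+O(\tau)$ in operator norm,
$$
\sum_j\langle x_j,b\rangle^2\le(1+O(\tau))\|b_W\|^2,\qquad \sum_j\langle x_j^*,b\rangle^2\le(1+O(\tau))\|b_W\|^2. \tag{7}
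$$

Extend the factors of $R$ periodically by $a_{j+L}^\nu=a_j^\nu$, and put
$$
z_j^\nu=x_j-\varepsilon a_j^\nu,\qquad y_j=z_j^1\otimes z_j^2\otimes z_j^3\qquad(1\le j\le J).
$$
Then $\|y_j\|=\lambda_j+O(\tau^4)$. We claim that, for every interval $\mathcal I$ of indices,
$$
\sum_{i\in\mathcal I}y_i=\sum_{i\in\mathcal I}x_i^{\otimes3}-\frac{|\mathcal I|}{J}R+O(\tau^4). \tag{8}
$$

Expand each $y_i$. By (7) and Cauchy–Schwarz, the terms with exactly two factors $x_i$ have sum $O(\varepsilon)$. By (6), (7) and Cauchy–Schwarz, those with exactly one such factor have sum $O(\varepsilon^2\sqrt M)=O(\sqrt\varepsilon)$. Among the terms with no factor $x_i$, each complete period contributes $-R/M$, and an incomplete period contributes $O(1/M)$ by (6). This proves (8).

*Step 2: exact stationarity.* For $0\le j\le J$, let $Q_j=R+\sum_{i>j}y_i$. By (8),
$$
Q_j=\frac jJR+\sum_{i>j}x_i^{\otimes3}+O(\tau^4). \tag{9}
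$$
For $j\ge1$, define
$$
v_j^1=Q_j(\cdot,z_j^2,z_j^3),\qquad v_j^2=Q_j(z_j^1,\cdot,z_j^3),\qquad v_j^3=Q_j(z_j^1,z_j^2,\cdot).
$$
The number $\alpha_j=\langle v_j^\nu,z_j^\nu\rangle$ does not depend on $\nu$. Since $\|Q_j\|_\sigma=O(1)$ and $z_j^\nu=x_j+O(\varepsilon)$, equation (9) gives
$$
v_j^\nu=\tau^2x_{j+1}+O(\tau^4),\qquad \alpha_j=O(\tau^3), \tag{10}
$$
where $x_{J+1}=0$. Now set
$$
E=\sum_{j=1}^J\Big(v_j^1\otimes x_j^*\otimes x_j^*+x_j^*\otimes v_j^2\otimes x_j^*+x_j^*\otimes x_j^*\otimes(v_j^3-2\alpha_jx_j^*)\Big)
$$
and $T_j=Q_j-E$. Then $T_{j-1}-T_j=y_j$ and $T_J=R-E$.

The inner product $\langle x_i^*,z_j^\nu\rangle$ is $1$ if $i=j$ and $0$ otherwise. Therefore
$$
E(\cdot,z_j^2,z_j^3)=v_j^1+\alpha_jx_j^*+(\alpha_j-2\alpha_j)x_j^*=v_j^1,
$$
and the other two contractions similarly equal $v_j^2$ and $v_j^3$. Hence
$$
T_j(\cdot,z_j^2,z_j^3)=T_j(z_j^1,\cdot,z_j^3)=T_j(z_j^1,z_j^2,\cdot)=0. \tag{11}
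$$

By (7) and (10), for unit vectors $b^\nu$,
$$
|E(b^1,b^2,b^3)|\le O(\tau^2)\sum_\nu\|b_W^\nu\|^2. \tag{12}
$$
The same estimates show that replacing every $v_j^\nu$ by its component in $W$ changes $E$ by $O(\tau^4)$. Also, $\sum_{i>j}x_i^{\otimes3}$ is the image under $(\Gamma^{1/2})^{\otimes3}$ of $\sum_{i>j}e_i^{\otimes3}$, whose spectral norm is at most one. Thus
$$
T_j=\frac jJR+C_j+O(\tau^4),\quad\text{where }C_j\in W^{\otimes3}\text{ and }C_j=\sum_{i>j}e_i^{\otimes3}+O(\tau). \tag{13}
$$

*Step 3: global optimality.* Fix $1\le j\le J$ and write $T=T_{j-1}$. By (11), $\langle T,y_j\rangle=\|y_j\|^2$. It suffices to show that unit vectors satisfying
$$
|T(b^1,b^2,b^3)|\ge\|y_j\| \tag{14}
$$
are parallel to $z_j^1,z_j^2,z_j^3$, respectively. We shall use the elementary inequality
$$
\prod_{\nu=1}^3\sqrt{1-\rho_\nu^2}\le1-\frac{\rho^2}6,\qquad\text{where }0\le\rho_\nu\le1,\quad \rho^2=\sum_\nu\rho_\nu^2. \tag{15}
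$$
It follows by keeping only the smallest factor.

Put $\beta_0^\nu=\|b_U^\nu\|$ and $\beta_i^\nu=|\langle b^\nu,e_i\rangle|$ for $i\ge1$. By (13) and (14),
$$
\sum_{i\in\{0\}\cup\{j,\dots,J\}}\beta_i^1\beta_i^2\beta_i^3\ge1-O(\tau).
$$
Choose $i$ in this index set with $\beta_i^1$ largest. Cauchy–Schwarz gives $\beta_i^1\ge1-O(\tau)$. The other indices then contribute $O(\sqrt\tau)$ to the sum, so $\beta_i^2\beta_i^3\ge1-O(\sqrt\tau)$. Hence all three vectors are within distance $O(\tau^{1/4})$ of $U$ if $i=0$, and of the line $\mathbb Re_i$ otherwise.

Suppose first that $i=0$, and let $\rho^2=\sum_\nu\|b_W^\nu\|^2$. By (13) and (15),
$$
|T(b^1,b^2,b^3)|\le\frac{j-1}J\Big(1-\frac{\rho^2}6\Big)+2\rho^3+O(\tau^4).
$$
Since $\rho=O(\tau^{1/4})$, this is less than $1/2$ for $j=1$, and at most $1+O(\tau^4)$ for $j\ge2$. Both cases contradict (14).

We therefore have $i\ge j$. Let $q^\nu=z_i^\nu/\|z_i^\nu\|=e_i+O(\tau)$. After changing signs, write
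$$
b^\nu=\sqrt{1-\|u^\nu\|^2}\;q^\nu+u^\nu,\qquad u^\nu\perp q^\nu.
$$
Now put $\rho^2=\sum_\nu\|u^\nu\|^2$, so that again $\rho=O(\tau^{1/4})$. Let $\mu=T(q^1,q^2,q^3)$, and expand $T(b^1,b^2,b^3)$ by multilinearity.

By (13) and $\langle u^\nu,e_i\rangle=O(\tau)\rho$, the terms containing exactly two vectors $u^\nu$ are $O(\tau)\rho^2$. The term containing three is $O(\rho^3)$. For the remaining terms, write
$$
T=T_i+y_i+Y,\qquad Y=\sum_{j\le l<i}y_l.
$$
By (11), $\mu=\|y_i\|+Y(q^1,q^2,q^3)$, and only $Y$ contributes to the terms containing exactly one $u^\nu$.

If $i=j$, then $Y=0$. If $i>j$, then (8) shows that each contraction of $Y$ with two of the $q^\nu$ equals $\tau^2x_{i-1}+O(\tau^4)$. Using (15), we obtain
$$
|T(b^1,b^2,b^3)|\le\mu+D\rho-\rho^2/10, \tag{16}
$$
where
$$
\begin{cases}
\mu=\|y_j\|,\quad D=0,&\text{if }i=j,\\[2pt]
\mu=\lambda_i-\tau^3+O(\tau^4),\quad D=O(\tau^2),&\text{if }i>j.
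\end{cases}
$$

For $i>j$, the right-hand side of (16) is at most
$$
\mu+\tfrac52D^2=1-\tfrac23\tau^3+O(\tau^4)<\|y_j\|.
$$
Thus $i=j$, and (16) forces $\rho=0$. This proves uniqueness, together with $\|T_{j-1}\|_\sigma=\lambda_j+O(\tau^4)$. Statement (i) follows with $g=1+\tau^3/4$.

*Step 4: continuation of the run.* Let $R'$ be as in (ii). For unit vectors $b^\nu$, put $\rho^2=\sum_\nu\|b_W^\nu\|^2$. By (12) and (15),
$$
|(R'-E)(b^1,b^2,b^3)|\le\|R'\|_\sigma-\rho^2/6+O(\tau^2)\rho^2.
$$
This is less than $\|R'\|_\sigma$ unless $\rho=0$. When $\rho=0$, the forms $R'-E$ and $R'$ agree. This proves (ii).

*Step 5: the new representation.* Expand $T_0=R+\sum_jy_j-E$. The terms of the $y_j$ with no factor $x_j$ add up to exactly $-R$. After this cancellation, ten families of $J$ terms remain, seven from the $y_j$ and three from $E$.

Seven of these ten families have $x_j$ or $x_j^*$ in at least two positions, and all their factors have norm at most $1+O(\tau)$. By (7), each contributes at most $1+O(\tau)$ to each sum in (6).

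The other three families are $x_j\otimes\varepsilon a_j^2\otimes\varepsilon a_j^3$ and its two analogues. They contribute $O(\varepsilon^2+\varepsilon^4M)=O(\varepsilon)$ to the first sum in (6), and $O(\sqrt\varepsilon)$ to the second.

All the sums are therefore at most $7+O(\tau)$. Dividing the first factors by $\|T_0\|_\sigma=1+O(\tau^3)$ keeps the sums below $8$ and the norms of the factors below $2$. This proves (iii). $\square$

### Proof of Theorem 2

Let $d=3$. Define $n_0=0$ and $n_{k+1}=n_k+M(10M)^k$, so that $n_k\le(10M)^k$. We construct tensors $R_k\in(\mathbb R^{n_k+1})^{\otimes3}$ with the following properties:

- $\|R_k\|_\sigma=1$, and $R_k$ has a controlled representation of length $(10M)^k$;
- the first $n_k+1$ terms of its run are uniquely determined and have size at least $1$;
- the last of these terms has size at least $g^k$.

Start with $R_0=e_1^{\otimes3}$. Given $R_k$, apply Lemma 4. By (i), the run of $T_0$ reaches $R_k-E$ after $J=M(10M)^k$ steps. The residuals of $R_k$ with indices $0,\dots,n_k$ have spectral norm at least one. By (ii), the run therefore continues with exactly the first $n_k+1$ terms of $R_k$. Hence $R_{k+1}=T_0/\|T_0\|_\sigma$ has the required properties.

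Put $\delta=\log g/\log(10M)$. Given $n$, choose $k$ with $n_k\le n<n_{k+1}$. Then $g^{k+1}\ge n^\delta$. Let $f$ be the orthogonal direct sum of $R_k$ and $n-n_k$ diagonal rank-one tensors with distinct coefficients in $(1,1.1)$.

If one block of a direct sum has strictly largest spectral norm, every best rank-one approximation lies in that block. Indeed, the norms $\beta_i^\nu$ of the block components of three unit vectors satisfy $\sum_i\beta_i^1\beta_i^2\beta_i^3\le1$. Thus the added terms are removed first, in decreasing order, and the run of $R_k$ follows. We obtain
$$
\frac{c_{n+1}}{c_1}\ge\frac{g^k}{1.1}\ge\frac{n^\delta}{1.1\,g}>\frac{n^\delta}2.
$$

For $d>3$, replace $f$ by $f\otimes e_1\otimes\cdots\otimes e_1$. The additional factors of every maximizer must be $\pm e_1$, so the sizes of the terms and their uniqueness are preserved. $\square$

## 4 Some consequences

The angles of [1] satisfy $c_j=\|r_{j-1}\|\cos\theta_j$ and $\|r_j\|=\|r_{j-1}\|\sin\theta_j$. Theorem 1 therefore limits their oscillation. Whenever the angles involved are defined,
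$$
\cos\theta_{j+n}\prod_{i=j}^{j+n-1}\sin\theta_i\le K_n\cos\theta_j,
$$
and the constant is optimal.

Next, Algorithm 1 of [1] stops when the decrease
$$
\Delta_j=\|r_{j-1}\|-\|r_j\|=\frac{c_j^2}{\|r_{j-1}\|+\|r_j\|}
$$
falls below a tolerance $\mathtt{tol}$. Since the residual norms decrease, $\Delta_{n+1}/\Delta_1\ge(c_{n+1}/c_1)^2$. By Theorem 1 there is a system with $c_{n+1}>1.99\,n^{1/4}c_1$. With $\mathtt{tol}=1.01\Delta_1$ and exact rank-one minimization, the procedure stops after one step, although step $n+1$ alone would reduce the residual norm by more than $3.9\sqrt n\,\mathtt{tol}$.

The following estimate shows that such large steps are rare. It also separates $d=2$ from higher orders: for $d=2$, the growth exponent tends to zero as the condition number tends to one.

**Proposition 1** *Every run satisfies $\sum_{i=j}^{j+k-1}c_i^2\le4k\,c_j^2$ for all $j,k\ge1$. If $d=2$ and $A$ has condition number $\kappa$, then*
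$$
c_{n+1}\le\sqrt2\,\kappa\,(n+1)^{(1-\kappa^{-2})/2}\,c_1.
$$

*Proof* Let $Q=\sum_{i=j}^{j+k-1}c_i^2$ and $V=\sum_{i=j}^{j+k-1}y_i$. Since $Q=\|r_{j-1}\|^2-\|r_{j-1}-AV\|^2$, we have
$$
Q+\|AV\|^2=2\langle r_{j-1},AV\rangle. \tag{17}
$$
By (2), the right-hand side is at most $2c_j\sum_{i=j}^{j+k-1}c_i\le2c_j\sqrt{kQ}$. This proves the first assertion.

For $d=2$, the matrix $V$ has rank at most $k$. Expanding it in singular vectors, as is usual in greedy low-rank optimization [11], gives
$$
\langle r_{j-1},AV\rangle\le c_j\|A\|_{2\to2}\sqrt k\,\|V\|\le c_j\kappa\sqrt k\,\|AV\|.
$$
Together with (17), this yields $Q\le\kappa^2k\,c_j^2$.

Let $Q_k$ be the sum of the last $k$ numbers among $c_1^2,\dots,c_{n+1}^2$. We have shown that $Q_k\le\kappa^2k(Q_k-Q_{k-1})$ and $Q_{n+1}\le\kappa^2(n+1)c_1^2$. Hence
$$
c_{n+1}^2=Q_1\le\kappa^2(n+1)c_1^2\prod_{k=2}^{n+1}\Big(1-\frac1{\kappa^2k}\Big)\le2\kappa^2(n+1)^{1-\kappa^{-2}}c_1^2.\qquad\square
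$$

### 4.1 A model problem: Finite Elements for the Poisson equation

Consider $-\Delta u=F$ in $(0,1)^d$ with $u=0$ on the boundary. As in [1, Section 4.1], use tensor products of piecewise linear elements on a uniform mesh of width $h=1/N$. The resulting system has the matrix
$$
A_h=\sum_{\nu=1}^d B^{\otimes(\nu-1)}\otimes S\otimes B^{\otimes(d-\nu)},
$$
where $S=h^{-1}\operatorname{tridiag}(-1,2,-1)$ and $B=(h/6)\operatorname{tridiag}(1,4,1)$ have order $N-1$. Let $f_h$ be the load vector of $F$.

**Theorem 3** *Let $d\ge3$ and $n\ge1$, and let $\delta$ be as in Theorem 2. There is a trigonometric polynomial $F$ such that, for all sufficiently large $N$, every run of (1) for $A_hu=f_h$ satisfies*
$$
c_{n+1}>\tfrac12\,n^\delta c_1>0. \tag{18}
$$

*Proof* Let $f$ be the tensor of Theorem 2. We first show that (18) holds for every run of every system in some open neighbourhood $\mathcal N$ of $(I,f)$.

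Take any sequence of systems converging to $(I,f)$, with arbitrary runs. If the residuals at step $j-1$ converge to $r_{j-1}$, then the $j$-th terms are bounded. Since $\mathcal S_1$ is closed, each of their limit points solves the limiting rank-one problem. For $j\le n+1$, that problem has a unique solution. By induction, the first $n+1$ terms converge to those of $(I,f)$. The strict inequalities therefore persist near $(I,f)$.

The vectors $\varphi_k=\sqrt{2h}\,(\sin k\pi ih)_{i=1}^{N-1}$, for $1\le k<N$, are orthonormal eigenvectors of both $S$ and $B$. For fixed $k$ and $h\to0$, the respective eigenvalues are
$$
\frac2h(1-\cos k\pi h)\sim\pi^2k^2h,\qquad \frac h3(2+\cos k\pi h)\sim h. \tag{19}
$$
Integration against the basis functions shows that the load vector of $\sin k\pi x$ is
$$
\frac{2(1-\cos k\pi h)}{k^2\pi^2h\sqrt{2h}}\,\varphi_k=\sqrt{h/2}\,(1+o(1))\,\varphi_k. \tag{20}
$$

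For a positive integer $k_0$, define
$$
F(x_1,\dots,x_d)=\sum_{i_1,\dots,i_d=0}^n f_{i_1\dots i_d}\prod_{\nu=1}^d\sin\big((k_0+i_\nu)\pi x_\nu\big).
$$
For $N>k_0+n$, let $Z=\operatorname{span}\{\varphi_{k_0},\dots,\varphi_{k_0+n}\}$. Then $f_h\in Z^{\otimes d}$. The orthogonal projection $\Pi$ onto $Z^{\otimes d}$ commutes with $A_h$ and maps $\mathcal S_1$ into itself. For $r\in Z^{\otimes d}$,
$$
\|r-A_hy\|^2=\|r-A_h\Pi y\|^2+\|A_h(y-\Pi y)\|^2.
$$
Since $A_h$ is invertible, every minimizer lies in $Z^{\otimes d}$. Every run is thus a run of the system restricted to this space.

Identify $Z$ with $\mathbb R^{n+1}$. By (19) and (20), after multiplication by positive scalars, the restricted right-hand side converges to $f$, and the restricted matrix converges to the diagonal matrix with entries
$$
\frac1{d\,k_0^2}\sum_{\nu=1}^d(k_0+i_\nu)^2.
$$
Fix $k_0$ so large that this limiting system belongs to $\mathcal N$. The rescaled restricted system then belongs to $\mathcal N$ for all large $N$. Rescaling the matrix or the right-hand side does not change $c_{n+1}/c_1$, and (18) follows. $\square$

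## 5 Concluding Remarks

For arbitrary invertible matrices, inequality (3) is the optimal substitute for the ordering of singular values. Theorems 2 and 3 show that, for $d\ge3$, restricting the matrix to the identity or to the discrete Laplacian does not restore a bound independent of $n$ and of the size of the system.

The exponent $\delta$ given by our construction is very small. We have not determined the optimal exponent for these two families, which lies between $\delta$ and $1/4$. We also do not know whether unbounded growth occurs for the Poisson matrix when $d=2$. Finally, all our results assume global minimization in (1). They make no claim about runs in which Alternating Least Squares returns other points.

## References

1. A. Ammar, F. Chinesta and A. Falcó. *On the convergence of a greedy rank-one update algorithm for a class of linear systems*. Arch. Comput. Methods Eng. **17** (2010), pp. 473–486.
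2. G. Davis, S. Mallat and M. Avellaneda. *Adaptive greedy approximations*. Constr. Approx. **13** (1997), pp. 57–98.
3. R. A. DeVore and V. N. Temlyakov. *Some remarks on greedy algorithms*. Adv. Comput. Math. **5** (1996), pp. 173–187.
4. Y. Drori and M. Teboulle. *Performance of first-order methods for smooth convex minimization: a novel approach*. Math. Program. **145** (2014), pp. 451–482.
5. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
6. J. M. Klusowski and J. W. Siegel. *Sharp convergence rates for matching pursuit*. arXiv:2307.07679.
7. C. Le Bris, T. Lelièvre and Y. Maday. *Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations*. Constr. Approx. **30** (2009), pp. 621–651.
8. E. D. Livshitz and V. N. Temlyakov. *Two lower estimates in greedy approximation*. Constr. Approx. **19** (2003), pp. 509–523.
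9. S. Mallat and Z. Zhang. *Matching pursuits with time-frequency dictionaries*. IEEE Trans. Signal Process. **41** (1993), pp. 3397–3415.
10. Á. Ribot, E. Horobet, A. Seigal and E. T. Turatti. *Decomposing tensors via rank-one approximations*. arXiv:2411.15935.
11. S. Shalev-Shwartz, A. Gonen and O. Shamir. *Large-scale convex minimization with a low-rank constraint*. Proc. 28th International Conference on Machine Learning, 2011.
12. A. V. Sil'nichenko. *Rate of convergence of greedy algorithms*. Math. Notes **76** (2004), pp. 582–586.
13. A. Stegeman and P. Comon. *Subtracting a best rank-1 approximation may increase tensor rank*. Linear Algebra Appl. **433** (2010), pp. 1276–1300.
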